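# Causal Effects from Post-treatment Covariates Alone: A Complete Identification Criterion for Entangled Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates recorded after treatment mix latent confounders with latent consequences of the treatment. Existing guarantees for adjusting with such covariates need a clean proxy, or assumptions strong enough to recover the latent variables. We show that neither is necessary. We consider covariates that come in several views, each an unknown injective function of an unknown subset of the latent variables. Every view may be contaminated by the treatment. For nondegenerate propensity scores, including logistic and probit ones, we prove a necessary and sufficient graphical criterion for identifying the average treatment effect (ATE). When views interact only through the latent variables they share, and each has its own post-treatment variable, the criterion is that **no single view records all the confounders**. No parametric family, smoothness, dimension bound, auxiliary variable or outcome model is required. We then show that, for views without shared latent variables, the interaction graph can be unknown: if its degree is at most $\Delta$, continuous confounding in $2\Delta+2$ views suffices, while $\Delta+1$ views do not. Finally, for two such views without interactions, we give a closed formula and a regression-based estimator with a finite-sample guarantee.

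## 1 Introduction

Observational studies estimate causal effects by comparing units that were alike before treatment. Often, however, the only records of those units were made afterwards. Ignoring the records leaves confounding bias, and adjusting for them creates post-treatment bias (Rosenbaum, 1984). King (2010) put this dilemma forward as a hard unsolved problem of social science. It reappears as *treatment leakage* when text serves as a proxy for confounders (Daoud et al., 2022).

Zhu et al. (2025) formulated the latent version of the problem, in which the covariates are a nonlinear mixture of confounders $C$ and post-treatment variables $M$. Their method, CiVAE, recovers each latent coordinate under an exponential-family prior. It then recognizes confounders by the V-structure $C_i\to T\leftarrow C_j$ at the treatment $T$. The first step is demanding. As we show, for an outcome with additive independent noise it permits at most three continuous latent variables.

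Consider a study of knee surgery for which only follow-up radiographs and electrocardiograms survive. The decision to operate depended on joint damage and cardiac fitness. The radiograph reflects the first, the electrocardiogram reflects the second, and both reflect age. The operation may have changed both records. Can its effect be recovered?

There are three obstacles. First, no measurement is known to be unaffected by treatment, as proximal inference requires (Miao et al., 2018). Second, multi-view representation learning separates latent variables according to which views they enter (Yao et al., 2024), so it does not separate a confounder from a post-treatment variable that enters the same views. Third, the independence that reveals a V-structure is hidden, because contaminated views are dependent both marginally and given $T$.

We first exhibit a graphical obstruction that makes the ATE unidentifiable. We then prove that it is the only one (**Theorem 4.2**). The main idea is that conditioning on $T$ couples the views through the propensity score, and the post-treatment mechanism cancels from this coupling. The coupling therefore yields pre-treatment statistics, which determine the true propensity score even though $C$ and $M$ are never recovered. Next, we remove the need to know the interaction graph (**Theorem 4.4**). Finally, we turn the two-view argument into an estimator (**Theorem 4.5**).

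## 2 Problem Formulation

We observe a treatment $T\in\{0,1\}$, a real outcome $Y$, and covariates $X=(X_1,\dots,X_L)$ divided into known views. All variables take values in standard Borel spaces. Equalities of functions and of $\sigma$-fields hold up to null sets. For a function $g$ with values in $(0,1)$, we write $g_1=g$ and $g_0=1-g$.

A **block** is a nonempty set $G\subseteq\{1,\dots,L\}$. The latent variables that enter exactly the views in $G$ form $Z_G=(C_G,M_G)$, where $C_G$ is pre-treatment and $M_G$ is post-treatment. Either part may be constant. The latent spaces, and which blocks are occupied, are unknown.

An **interaction graph** $\mathcal G$ is a directed acyclic graph on the blocks in which the parent set $\mathrm{pa}(G)$ contains every proper superset of $G$ and is closed under taking supersets. Put $\mathrm{fa}(G)=\mathrm{pa}(G)\cup\{G\}$. The smallest such graph is the **containment graph**, in which the parents of $G$ are its proper supersets. It lets shared latent variables influence less widely shared ones. Further edges permit further interactions, and no edge has to be present in the true distribution. The graph is given, except in Section 4.3.

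**Our aim** is to determine when the law of $(X,T,Y)$ fixes the ATE.

## 3 Theoretical Analysis of Irremovable Post-Treatment Bias

### 3.1 Preliminaries and Assumptions

**Assumption 1.** *Each view is $X_\ell=f_\ell\big((Z_G)_{G\ni\ell}\big)$ for an unknown injective Borel map $f_\ell$.*

**Assumption 2.** *With respect to a product of probability measures, one for each $C_G$ and each $M_G$, the latent variables and the treatment have density*

$$p(c,m,t)=e_t(c)\prod_G q_G(c_G\mid c_{\mathrm{pa}(G)})\;r_{G,t}(m_G\mid c_{\mathrm{fa}(G)},m_{\mathrm{pa}(G)}). \tag{1}$$

*Here $0<e<1$, and $q_G$ and $r_{G,t}$ are strictly positive conditional densities. The law of $Y$ given $(Z,T)$ is arbitrary, subject to integrability of $Y/e_T$.*

**Intuition.** Assumption 1 is the partial-observability model of Yao et al. (2024) without smoothness. Assumption 2 requires overlap and allows arbitrary dependence inside each block. Its structural content lies in the edges missing from $\mathcal G$. We say there are *no interactions* if $q_G$ has no conditioning arguments and $r_{G,t}$ conditions only on $t$. This covers the basic latent model of Zhu et al. (2025, Section 4.4).

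One may instead observe $X+\epsilon$, where $\epsilon$ is independent noise with a known law whose characteristic function is nonzero almost everywhere. Dividing Fourier transforms recovers the law of $(X,T,Y)$, as in Khemakhem et al. (2020). All our conclusions about identifiability of the ATE therefore carry over.

### 3.2 Causal Estimand and Identifiability

By injectivity, the true propensity score $e=P(T=1\mid C)$ is a function of $X$. In general it differs from $P(T=1\mid X)$. The estimand is

$$\mathrm{ATE}=\mathbb E\big[\mathbb E[Y\mid T=1,C]-\mathbb E[Y\mid T=0,C]\big]=\mathbb E[Yw_e],\qquad w_e=\frac Te-\frac{1-T}{1-e}. \tag{2}$$

**Definition 1.** *Two models are **equivalent** if they give the same law of $(X,T,Y)$. A quantity is **identified** at a model if it is the same in every equivalent model. Propensity scores are compared as functions of $X$.*

**Definition 2.** *A block $G$ is **active** if $e$ is not a function of $C_{-G}$ alone. It is **affected** if $r_{G,0}\ne r_{G,1}$. The **pattern** of a model is the pair $(\mathcal K,\mathcal A)$ of its active and affected blocks. A block $G$ is **reversible** if*

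$$G\in\mathcal K\cup\mathcal A\quad\text{and}\quad\mathcal K\subseteq\mathrm{fa}(G).$$

### 3.3 Bias That No Method Can Remove

At a reversible block, the arrow to or from $T$ can be turned around.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $G$ be reversible. Suppose that (i) $G$ is active, or (ii) $G$ is affected and $r_{G,t}$ does not depend on $m_{\mathrm{pa}(G)}$. Then some equivalent model has propensity score $\tilde e\ne e$. For bounded $Y$, the two ATEs differ unless $\mathbb E[Y\mid X,T]$ lies in one fixed hyperplane.*

All proofs are in Appendix A.

### 3.4 The Single-View Case

With one view, every active or affected block is reversible. The data fit both a model in which all of $X$ is pre-treatment and one in which none of it is. Identification by CiVAE therefore rests on its prior, which strongly restricts the outcome.

**Proposition 3.2.** *Let $Z\in\mathbb R^K$ and $p(z\mid y,t)\propto B(z)\exp\{\psi(z)^\top\lambda(y,t)\}$, where $\psi$ is injective and the differences of the values of $\lambda$ span $\mathbb R^{\dim\psi}$. Suppose all densities are positive and continuous. If $Y=\mu(Z,T)+\xi$, with $\mu$ continuous and $\xi$ independent of $(Z,T)$, then $K\le3$.*

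The conditions on $\psi$ and $\lambda$ follow from Assumptions 2 and 3(iv) of Zhu et al. (2025). Our approach does not use $Y$ to find the propensity score.

## 4 Methodology

### 4.1 Regular Propensity Scores

**Assumption 3.** *(i) For each active $G$ and almost every $c_{-G}$, the function $c_G\mapsto e(c)$ is not almost everywhere constant. (ii) For distinct active $G,H$ and almost every $c_{-\{G,H\}}$, the function $(c_G,c_H)\mapsto e(c)$ is not almost everywhere of the form*

$$\alpha(c_H)+\beta(c_H)\,g(c_G). \tag{3}$$

**Proposition 4.1.** *Assumption 3 holds if $e=F\big(\sum_{G\in\mathcal K}s_G(C_G)\big)$, where $F$ is a distribution function with a positive, strictly log-concave density, and no $s_G(C_G)$ is confined to two values. This includes logistic and probit models. If the active confounders take finitely many values, at least three each, it holds for Lebesgue-almost every $e$.*

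### 4.2 Identifiability of the ATE

**Theorem 4.2 (Complete criterion).** *Fix $\mathcal G$ and a pattern $(\mathcal K,\mathcal A)$, and consider models satisfying Assumptions 1 and 2.*

*(a) If no block is reversible, then the propensity score and the ATE are identified at every model with this pattern that satisfies Assumption 3.*

*(b) If some block is reversible, there are two equivalent models with different ATEs. Both satisfy Assumption 3, and the first has this pattern.*

In (a), the competing model may have any pattern and any latent spaces, and it need not satisfy Assumption 3. Thus every generative model of the form (1) that fits the data exactly gives the correct ATE. The law of $(X,Y)$ under $do(T=t)$ is identified as well, since it equals $P(dx,dy,T=t)/e_t(x)$.

**Intuition.** Take the last active block and fix its parents. Use it to predict the earlier blocks, separately in each treatment arm. Its post-treatment mechanism cancels from both predictions, so the pair of predictions is a statistic $S$ of its pre-treatment part.

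Now condition on the earlier blocks. The laws of $S$ in the two arms span a line in the space of measures. All these lines pass through one point, the law of $S$ before selection into treatment. Assumption 3 says that the lines do not all coincide, so the point is determined. Its position along each line is a true treatment probability, and Bayes' rule then gives $e$.

**Corollary 4.3.** *Let $\mathcal G$ be the containment graph, and let Assumptions 1–3 hold.*

*(i) If every view omits some active block, then $e$ and the ATE are identified.*

*(ii) Suppose there are no interactions and each singleton block is affected. Then $e$ is identified **if and only if** every view omits some active block. If each $M_{\{\ell\}}$ is real with a positive Lebesgue density, this remains true when competing models must also have no interactions.*

In particular, two views suffice when each has a private confounder. They may also contain arbitrarily many other confounders and post-treatment variables, shared or private. Appendix A.6 shows that Assumption 3(ii) cannot be dropped.

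### 4.3 Generalization to Unknown Interactions

When views share no latent variables, a bound on the number of interactions can replace knowledge of the graph. The following assumption replaces Assumptions 1–3. The outcome remains arbitrary.

**Assumption 4.** *Each view is $X_\ell=f_\ell(C_\ell,M_\ell)$ with $f_\ell$ injective and Borel. The density of $(C,M,T)$ with respect to a product measure is $e_t(c)q(c)r_t(m\mid c)>0$, where $q$ and $r_t$ are densities. There is an unknown undirected graph on the views, of maximum degree at most a known $\Delta$, with the following property. Under each interventional law $q\,r_t$, any two non-adjacent views are conditionally independent given the remaining views.*

Let $\mu_\ell$ be the law of $X_\ell$. Let $k_{j,t}(x)$ be the density of $X_j$ given $(X_{-j},T=t)$ with respect to $\mu_j$. For $j\ne\ell$, define the function-valued statistic

$$S_\ell^j=\big(k_{j,0}(X_\ell,\cdot),\,k_{j,1}(X_\ell,\cdot)\big)\in L^1\Big(\bigotimes_{i\neq\ell}\mu_i\Big)^2 .$$

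It records how view $\ell$ enters the prediction of view $j$. Let $\mathcal S_\ell$ be generated by those $\sigma$-fields that occur at least $\Delta+1$ times in the list $(\sigma(S_\ell^j))_{j\ne\ell}$. It depends only on the law of $(X,T)$.

**Theorem 4.4.** *Under Assumption 4, suppose that for at least $2\Delta+2$ views $j$, the conditional law of $e(C)$ given $C_{-j}$ is almost surely atomless. Then*

$$e=P(T=1\mid\mathcal S_1\vee\dots\vee\mathcal S_L), \tag{4}$$

*and $e$ and the ATE are identified among all models satisfying Assumption 4. The conclusion is false with $\Delta+1$ in place of $2\Delta+2$.*

**Intuition.** Each other view proposes a part of $X_\ell$ to adjust for. Only its neighbors can propose a contaminated part, and they are outvoted.

### 4.4 ATE Estimator without Latent Variables

Take Assumption 4 with $L=2$ and $\Delta=0$, and let $\ell'$ denote the view other than $\ell$. Choose features $g^\ell(X_\ell)\in[0,1]^d$, and define

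$$\begin{aligned}
h^\ell&=\mathbb E[g^{\ell'}\mid X_\ell,T=1], & m^\ell_t&=\mathbb E[h^{\ell'}\mid X_\ell,T=t],\\
\pi^\ell&=P(T=1\mid X_\ell), & \pi&=P(T=1\mid X).
\end{aligned}$$

The regression $h^\ell$ is fitted on treated units and evaluated on all units. Write $b^\ell=P(T=1\mid C_\ell)$, and let $|\cdot|$ be the maximum norm.

**Theorem 4.5.** *(a) The following identities hold:*

$$b^\ell m^\ell_1+(1-b^\ell)m^\ell_0=\mathbb Eh^{\ell'}, \tag{5}$$

$$\operatorname{logit}e=\operatorname{logit}\pi+\sum_{\ell=1}^2\big(\operatorname{logit}b^\ell-\operatorname{logit}\pi^\ell\big). \tag{6}$$

*They determine $e$ whenever $m^\ell_1\ne m^\ell_0$ almost surely for both views.*

*(b) Suppose $|Y|\le1$, that $e,\pi\in[\eta,1-\eta]$ with $\eta>0$, and that $|m_1^\ell-m_0^\ell|\ge\kappa>0$. On training data, estimate the functions above and $\mathbb Eh^\ell$, using $\hat h$ in place of $h$ as the second-stage response. Suppose each fit has $L^1(P)$ error at most $\delta$ for its own target. Let $\hat b^\ell$ minimize the estimated residual of (5) over $[\eta,1-\eta]$. Obtain $\hat e$ from (6), clipping all estimated probabilities to that interval. Then, given the training data, $n$ fresh observations satisfy*

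$$\mathbb E\Big|\frac1n\sum_{i=1}^nY_iw_{\hat e}(X_i,T_i)-\mathrm{ATE}\Big|\le\frac{9\delta}{\kappa\eta^4}+\frac1{\eta\sqrt n}.$$

Latent dimension enters only through the regression error and the gap $\kappa$, which is a property of the observed law. Part (a) also covers binary confounders.

## 5 Conclusions

Causal effects can be identified when every view of the covariates is contaminated by treatment, without recovering any latent variable. For regular propensity scores, a reversible block is the only structural obstruction. Our results need known views that record their latent variables injectively, overlap, and some missing interactions. They replace the prior assumption of CiVAE with these structural assumptions, so the two settings are not nested. Estimation with overlapping views remains open, as does the exact threshold between $\Delta+2$ and $2\Delta+2$.

# Appendix

## A Theoretical Analysis

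### A.1 Two Lemmas

We use two standard facts. First, an injective Borel map between standard Borel spaces has a Borel inverse on its image. The latent variables of equivalent models are therefore functions of the same $X$, and we regard them as defined on one probability space.

Second, suppose that, on a set of full measure, $A(x)=A(x')$ implies $g(x,\cdot)=g(x',\cdot)$ almost everywhere. Then, under the product measure, $g(x,u)$ is almost everywhere a measurable function of $(A(x),u)$. This follows by averaging over the conditional law of $x$ given $A$.

**Lemma A.1.** *Let $g,g'$ take values in $(0,1)$. Suppose $g'=\kappa_1g$ and $1-g'=\kappa_0(1-g)$ almost everywhere, for constants $\kappa_0,\kappa_1$. Then $g=g'$ almost everywhere, or both are almost everywhere constant.*

*Proof.* Adding the equations gives $(\kappa_1-\kappa_0)g=1-\kappa_0$. If $g$ is nonconstant, then $\kappa_0=\kappa_1=1$. If $g$ is constant, so is $g'$. ∎

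**Lemma A.2.** *Under Assumptions 1 and 2, if a family $\mathcal U$ of blocks is closed under supersets, then*

$$\sigma(Z_{\mathcal U})=\bigvee_{G\in\mathcal U}\ \bigcap_{\ell\in G}\sigma(X_\ell).$$

*In particular, this $\sigma$-field is the same in equivalent models.*

*Proof.* Injectivity gives $\sigma(X_\ell)=\sigma(Z_H:H\ni\ell)$. The law of $Z$ has the same null sets as a product measure. Under that measure, the conditional expectations given $Z_I$ and $Z_J$ compose to the conditional expectation given $Z_{I\cap J}$. Hence $\sigma(Z_I)\cap\sigma(Z_J)=\sigma(Z_{I\cap J})$ after completion. The inner intersection is therefore $\sigma(Z_H:H\supseteq G)$. Now take the join over $G\in\mathcal U$. ∎

Fix a topological order $G_1,\dots,G_N$ of $\mathcal G$, and index the blocks by position.

### A.2 Proof of Theorem 3.1

*Case (i).* Let $G=G_k$ and $b=\int e\,q_k\,dc_k$. Since $\mathcal K\subseteq\mathrm{fa}(G)$, the function $b$ depends only on $c_{\mathrm{pa}(G)}$. Keep the blocks before $k$ unchanged, and declare all of $Z_j$ post-treatment for $j\ge k$. Set

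$$\tilde e=b,\qquad\tilde r_{k,t}=\frac{e_t}{b_t}\,q_k\,r_{k,t},\qquad\tilde r_{j,t}=q_j\,r_{j,t}\quad(j>k).$$

Each new kernel is a positive density given the parent blocks and $t$. The product (1) is unchanged. Since $G$ is active, $\tilde e\ne e$.

*Case (ii).* Declare all of $Z_G$ pre-treatment. With $\bar r=e\,r_{G,1}+(1-e)r_{G,0}$, set

$$\tilde q_G=q_G\,\bar r,\qquad\tilde e=e\,r_{G,1}/\bar r.$$

By hypothesis, $\tilde q_G$ is a density of $Z_G$ given $c_{\mathrm{pa}(G)}$. The product (1) is again unchanged. Since $G$ is affected, $\tilde e\ne e$.

In both cases, keep the maps $f_\ell$ and the law of $Y$ given $(Z,T)$. By (2), the ATEs differ by $\mathbb E\big[\mathbb E[Y\mid X,T](w_e-w_{\tilde e})\big]$. The function $w_e-w_{\tilde e}$ is integrable and nonzero. The difference is thus a nonzero linear functional of the bounded regression function. ∎

### A.3 Proof of Proposition 3.2

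Consider the continuous map $z\mapsto(P(T=1\mid z),\mu(z,0),\mu(z,1))$. If it agrees at $z$ and $z'$, then $p(y,t\mid z)=p(y,t\mid z')$ for all $(y,t)$. By Bayes' rule, $(\psi(z)-\psi(z'))^\top\lambda(y,t)$ is then constant in $(y,t)$. The spanning condition gives $\psi(z)=\psi(z')$, so $z=z'$. We have a continuous injection $\mathbb R^K\to\mathbb R^3$, and invariance of domain gives $K\le3$. ∎

### A.4 Proof of Proposition 4.1

Condition (i) holds because $F$ is strictly increasing. Suppose a section has the form (3). Choose two values of $c_H$, with different values of $s_H$, at which (3) holds for almost every $c_G$. At both, $\beta\ne0$. Eliminating $g$ gives

$$F(x+v')=\alpha'+\beta'F(x+v),\qquad v\ne v',$$

for at least three values of $x=s_G(c_G)$. By Rolle's theorem, $F'(x+v')/F'(x+v)$ equals $\beta'$ at two points. Strict log-concavity makes this ratio strictly monotone, a contradiction.

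In the finite case, failure of (i) equates two entries of the table $e$. Failure of (ii) makes a $3\times3$ determinant vanish, whose columns are $1$, $e(\cdot,c_H)$ and $e(\cdot,c_H')$. These are finitely many nontrivial polynomial conditions. ∎

### A.5 Proof of Theorem 4.2

#### A.5.1 Part I: A pre-treatment statistic

This part holds in every model satisfying Assumptions 1 and 2. Put $e^{(k)}=P(T=1\mid C_1,\dots,C_k)$, so that $e^{(0)}=P(T=1)$ and $e^{(N)}=e$. Fix $k$, and write

$$R=(Z_1,\dots,Z_{k-1})=(W,U),\qquad W=Z_{\mathrm{pa}(G_k)},\qquad V=(W,Z_k),$$

$$a=e^{(k)},\qquad b=e^{(k-1)}.$$

Thus $U$ consists of the earlier blocks that are not parents of $G_k$. By Lemma A.2, equivalent models share $\sigma(R)$, $\sigma(W)$ and $\sigma(V)$.

**Step I.** Integrate the later $M_j$ out of (1), and then the later $C_j$. Writing $(c,m)$ for the value of $Z_k$, we obtain the density

$$\nu_t(w,u)\,a_t(c,w,u)\,q_k(c\mid w)\,r_{k,t}(m\mid c,w), \tag{7}$$

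where $\nu_t=\prod_{j<k}q_jr_{j,t}>0$. Also $b=\int a\,q_k\,dc$. Define

$$S=\big(W,\ \mathrm{Law}(U\mid V,T=0),\ \mathrm{Law}(U\mid V,T=1)\big).$$

Both conditional laws are defined for almost every unit, because the two arms have the same null sets. By (7), their densities in $u$ are proportional to $\nu_t(w,u)a_t(c,w,u)$. They do not involve $m$, so $S=s(W,C_k)$ for a measurable map $s$.

The field $\sigma(S)$ is generated by $\sigma(W)$ and the variables $\mathbb E[g\mid V,T=t]$, for bounded $\sigma(R)$-measurable $g$ and $t=0,1$. Hence **equivalent models share $\sigma(S)$.**

**Step II.** Let $Q(\cdot\mid w)$ be the image of $q_k(\cdot\mid w)$ under $s(w,\cdot)$. Disintegrate $q_k(dc\mid w)=\int\gamma(dc\mid s)\,Q(ds\mid w)$, with $\gamma(\cdot\mid s)$ concentrated on the fiber over $s$. Define

$$\bar a(s,u)=\int a(c,w,u)\,\gamma(dc\mid s).$$

Equation (7) gives

$$P(S\in ds\mid R,T=t)=\frac{\bar a_t(s,U)}{b_t}\,Q(ds\mid W). \tag{8}$$

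Summing with weights $b_t$, and separately applying Bayes' rule, we get

$$b\,P(S\in\cdot\mid R,T=1)+(1-b)\,P(S\in\cdot\mid R,T=0)=Q(\cdot\mid W), \tag{9}$$

$$\operatorname{logit}\bar a=\operatorname{logit}b+\operatorname{logit}P(T=1\mid S,R)-\operatorname{logit}P(T=1\mid R). \tag{10}$$

**Step III.** We claim that

$$a=\bar a\quad\text{if }\operatorname{Var}(a\mid V)>0\text{ a.s., or if }\operatorname{Var}(\bar a\mid V)>0\text{ a.s.} \tag{11}$$

If $s(w,c)=s(w,c')$, then $a_t(c,w,\cdot)$ and $a_t(c',w,\cdot)$ are proportional for both values of $t$. By Lemma A.1, each fiber is of one of two kinds:

- All its functions $a(c,w,\cdot)$ agree almost everywhere. They then equal their average $\bar a(s,\cdot)$.
- All its functions are almost everywhere constant. Then so is $\bar a(s,\cdot)$, and both conditional variances vanish.

Either hypothesis in (11) excludes the second kind almost surely. This proves the claim.

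#### A.5.2 Part II: Comparing two models

Let the true model satisfy the hypotheses of (a). Use tildes for an arbitrary equivalent model.

**Step I (propagation).** *If some active block $H$ lies outside $\mathrm{fa}(G_k)$, and $a=e$ and $\tilde b=b$, then $\tilde a=e$.*

By Assumption 3(i) and positivity, $e$ has positive conditional variance given all latent variables other than $C_H$. These include $V$, so $\operatorname{Var}(e\mid V)>0$ almost surely. By (11), $\bar a=e$. The right side of (10) is the same in both models, so the competing model's $\bar a$ also equals $e$. Applying the second hypothesis of (11) in that model gives $\tilde a=e$.

**Step II (the last active block).** *If $G_k$ is the last active block, then $\tilde b=b$.*

By the intersection property in the proof of Lemma A.2, $e$ is a function of $C_{\mathcal K}$. Hence $a=e$. Since $G_k$ is not reversible, some active $H$ lies outside $\mathrm{fa}(G_k)$, and $C_H$ is a coordinate of $U$. As in Step I, $\bar a=e$.

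Let $h$ be bounded and $\sigma(S)$-measurable. Subtracting the two models' versions of (9) shows that

$$(b-\tilde b)\big(\mathbb E[h\mid R,T=1]-\mathbb E[h\mid R,T=0]\big)$$

is $\sigma(W)$-measurable. Since $\tilde b$ is $\sigma(R)$-measurable, we may express it in the true coordinates $(w,u)$. By (8), the displayed quantity equals $\int h(s)\varphi(s,u)\,Q(ds\mid w)$, where

$$\varphi=\frac{(b-\tilde b)(\bar a-b)}{b(1-b)}.$$

Let $h$ range over the indicators of a countable generating algebra. For almost every $w$, the finite signed measure $\varphi(s,u)Q(ds\mid w)$ is then the same for almost every $u$. Thus $\varphi(s,u)=\varphi_w(s)$ almost everywhere, for some function $\varphi_w$.

Suppose $\varphi_w$ is not almost everywhere zero. Then $b\ne\tilde b$ for almost every $u$, and

$$e=b+\frac{b(1-b)}{b-\tilde b}\,\varphi_w\big(s(w,c)\big)\qquad\text{for almost every }(c,u).$$

Fix the coordinates of $u$ other than $c_H$. By Fubini's theorem, almost every resulting section has the form (3). Assumption 3(ii) allows this only for a null set of $w$.

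Hence $\varphi=0$. By Assumption 3(i), for almost every $(w,u)$ the function $e(\cdot,w,u)-b(w,u)$ is not almost everywhere zero. Therefore $\tilde b=b$.

**Step III (later blocks).** Let $k^*$ be the position of the last active block. Steps I and II give $\tilde e^{(k^*)}=e$. If no block is active, this holds trivially with $k^*=0$.

Let $k>k^*$, and suppose $\tilde e^{(k-1)}=e$. Then $a=b=\tilde b=e$. If $G_k$ is affected, it is not reversible, so Step I gives $\tilde a=e$.

If $G_k$ is not affected, (7) gives $V\perp T\mid R$. This statement concerns shared $\sigma$-fields, so it also holds in the competing model. There it reads

$$\frac{\tilde a}{\tilde b}\,\tilde q_k\,\tilde r_{k,1}=\frac{1-\tilde a}{1-\tilde b}\,\tilde q_k\,\tilde r_{k,0}.$$

Integrating out $\tilde m_k$ gives $\tilde a=\tilde b=e$.

By induction, $\tilde e=e$. Equation (2) now proves (a).

#### A.5.3 Part III: Necessity

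Let $G$ be reversible. Take independent $C_H\sim\mathcal N(0,1)$ for $H\in\mathcal K$. Given $(C,T)$, take independent $M_H\sim\mathcal N(T,1)$ for $H\in\mathcal A$. Let all other latent variables be constant, and let each $f_\ell$ be the identity.

If $G\in\mathcal K$, take $e=\Phi(\sum_HC_H)$, with $\Phi$ the standard normal distribution function. Theorem 3.1(i) produces $\tilde e=\Phi(\sum_{H\ne G}C_H/\sqrt2)$.

Otherwise, take $\operatorname{logit}e=\sum_HC_H$. Theorem 3.1(ii) produces $\operatorname{logit}\tilde e=\sum_HC_H+M_G-\tfrac12$.

In both cases the first model has the prescribed pattern, and both models satisfy Assumption 3 by Proposition 4.1. With $Y=\operatorname{sign}(w_e-w_{\tilde e})$, the ATEs differ by $\mathbb E|w_e-w_{\tilde e}|>0$. ∎

### A.6 Proof of Corollary 4.3, and the Role of Assumption 3(ii)

In the containment graph, $\mathcal K\subseteq\mathrm{fa}(G)$ means that every view in $G$ contains every active block. So (i) follows from Theorem 4.2(a).

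If view $\ell$ contains every active block, Theorem 3.1(ii) applies to $G=\{\ell\}$. This proves the equivalence in (ii). For the last claim, replace the new confounder $M_G$ by its conditional distribution function given $C_{\mathcal K}$. The result is uniform and independent of $C$. The transformation is invertible given $C_{\mathcal K}$, which view $\ell$ contains, so it can be absorbed into $f_\ell$. The competing model then has no interactions. ∎

**Example.** Let $\tau=2T-1$ be uniform on $\{\pm1\}$. Given $\tau$, draw the signs $D$, $D'$ and the pair of signs $(C_1,C_2)$ independently, with

$$P(D=\tau\mid\tau)=P(D'=\tau\mid\tau)=\tfrac34,\qquad P(c_1,c_2\mid\tau)=\tfrac14\Big(1+\tfrac{\tau(c_1+c_2)}2+\tfrac{c_1c_2}{16}\Big).$$

Let $X_\ell=(D,D',C_\ell)$. Since $\mathbb E[\tau\mid D]=D/2$,

$$P(c_1,c_2\mid D)=\tfrac14(1+Dc_1/4)(1+Dc_2/4).$$

So (1) holds with shared confounder $D$ and shared post-treatment variable $D'$. By symmetry, it also holds with their roles exchanged. The two propensity odds are $3^{D}33^{(C_1+C_2)/2}$ and $3^{D'}33^{(C_1+C_2)/2}$, which differ. Both models satisfy Assumption 3(i), and neither has a reversible block.

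### A.7 Proof of Theorem 4.4

The law of $X$ has the same null sets as $\mu=\bigotimes_\ell\mu_\ell$. Regard $e$ as a function of $x$. Let $E_\ell=e(X_\ell,\cdot)\in L^1(\bigotimes_{i\ne\ell}\mu_i)$, which is a function of $C_\ell$. Call view $j$ *relevant* if $e$ is nonconstant in $x_j$ for almost every $x_{-j}$.

**Step I.** *Equation (4) holds in any model with at least $2\Delta+2$ relevant views.*

If $j\ne\ell$ is not adjacent to $\ell$, the interventional conditional density $\rho_t$ of $X_j$ given $X_{-j}$ does not involve $x_\ell$. Moreover,

$$k_{j,t}=\frac{e_t\,\rho_t}{\int e_t\,\rho_t\,d\mu_j}. \tag{12}$$

Hence $\sigma(S_\ell^j)\subseteq\sigma(E_\ell)$.

Suppose that $j$ is also relevant, and that $x_\ell,x_\ell'$ lie outside a null set and give the same $S_\ell^j$. For almost every $x_{-\{\ell,j\}}$, equation (12) makes their sections of $e_t$ proportional in $x_j$, for both $t$. By Lemma A.1 the sections agree. Therefore $\sigma(S_\ell^j)=\sigma(E_\ell)$.

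Each view $\ell$ has at least $\Delta+1$ relevant non-neighbors other than itself. So $\sigma(E_\ell)$ occurs at least $\Delta+1$ times in its list. Conversely, any field occurring that often occurs at a non-neighbor, and so is contained in $\sigma(E_\ell)$. Thus $\mathcal S_\ell=\sigma(E_\ell)$.

By the second fact in A.1, each operator $\mathbb E_\mu[\,\cdot\mid E_\ell,X_{-\ell}]$ fixes $e$. Their composition is $\mathbb E_\mu[\,\cdot\mid E_1,\dots,E_L]$. So $e$ is measurable with respect to $\bigvee_\ell\mathcal S_\ell\subseteq\sigma(C)$. The tower property gives (4).

**Step II.** *Let $J$ be the set of views in the hypothesis. Every $j\in J$ is relevant in every equivalent model.*

Atomlessness gives relevance in the true model. Since $|J|\ge2\Delta+2$, there is $i\in J\setminus\{j\}$ that is adjacent to $j$ in neither model's graph.

Suppose $\tilde e$ is constant in $x_j$ on a set of $x_{-j}$ of positive measure. For a positive-measure set of $x_{-\{i,j\}}$, this holds on a positive-measure set $B$ of values of $x_i$. By (12) in the competing model, with $\ell=i$, the conditional laws of $X_j$ in both arms are the same for almost every $x_i\in B$.

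Now apply (12) and Lemma A.1 in the true model. The section $e(x_i,\cdot,x_{-\{i,j\}})$ is the same for almost every $x_i\in B$. With positive probability, the law of $e$ given $X_{-i}$ therefore has an atom. By positivity, this law has the same null sets as the law of $e$ given $C_{-i}$. This contradicts $i\in J$.

Thus (4) holds in both models, and $\tilde e=e$.

**Step III.** For the last claim, take $L=\Delta+1$, independent standard normal $C_\ell$, and $\operatorname{logit}e=\sum_\ell C_\ell$. The complete graph has degree $\Delta$. Declaring every latent variable post-treatment therefore gives an admissible equivalent model with constant $\tilde e$. The outcome from A.5.3 separates the two ATEs. ∎

### A.8 Proof of Theorem 4.5

(a) The latent density is $e_t\,q_1q_2\,r_{1,t}r_{2,t}$. Conditioning on $(X_\ell,T)$ cancels $r_{\ell,t}$. Thus $h^\ell$ is a function of $C_\ell$, and $m_t^\ell=\mathbb E[h^{\ell'}\mid C_\ell,T=t]$. The left side of (5) is therefore $\mathbb E[h^{\ell'}\mid C_\ell]$. This equals $\mathbb Eh^{\ell'}$ because $C_1\perp C_2$.

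With $\Lambda_\ell=\log(r_{\ell,1}/r_{\ell,0})$, Bayes' rule gives

$$\operatorname{logit}\pi=\operatorname{logit}e+\Lambda_1+\Lambda_2,\qquad\operatorname{logit}\pi^\ell=\operatorname{logit}b^\ell+\Lambda_\ell.$$

Eliminating $\Lambda_\ell$ proves (6).

(b) Both $b^\ell$ and $\pi^\ell$ lie in $[\eta,1-\eta]$, being conditional means of $e$ and $\pi$. Overlap gives

$$\mathbb E\big|\mathbb E[\hat h^{\ell'}-h^{\ell'}\mid X_\ell,T=t]\big|\le\delta/\eta.$$

Let $\varepsilon_\ell$ be the sum of the pointwise errors in $m_0^\ell$, $m_1^\ell$ and $\mathbb Eh^{\ell'}$. Since $\eta\le\frac12$,

$$\mathbb E\varepsilon_\ell\le2(\delta+\delta/\eta)+2\delta\le4\delta/\eta.$$

At a trial value $\beta$, the true residual of (5) is $(\beta-b^\ell)(m_1^\ell-m_0^\ell)$. The estimated residual differs from it by at most $\varepsilon_\ell$. Minimality gives $\kappa|\hat b^\ell-b^\ell|\le2\varepsilon_\ell$, so $\mathbb E|\hat b^\ell-b^\ell|\le8\delta/(\eta\kappa)$.

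The logit is $2/\eta$-Lipschitz on $[\eta,1-\eta]$, and its inverse is $\frac14$-Lipschitz. Using (6) and $\eta\kappa\le\frac12$,

$$\mathbb E|\hat e-e|\le\frac1{2\eta}\Big(3\delta+\frac{16\delta}{\eta\kappa}\Big)\le\frac{9\delta}{\kappa\eta^2}.$$

Since $|w_{\hat e}-w_e|\le|\hat e-e|/\eta^2$, the bias is at most $9\delta/(\kappa\eta^4)$. Each summand is bounded by $1/\eta$, so the standard deviation of the mean is at most $1/(\eta\sqrt n)$. ∎

## B Related Work

### B.1 Post-Treatment Bias in Causal Inference

The latent formulation of the problem, and the use of the V-structure at $T$ to distinguish confounders, are due to Zhu et al. (2025). They test for this structure after recovering the latent coordinates. We show that it can be used while they remain entangled.

Proximal inference tolerates proxies with unknown noise, which our results do not, but it needs a proxy unaffected by treatment (Miao et al., 2018). Chen et al. (2024) accordingly pair post-treatment text with pre-treatment text. Daoud et al. (2022) propose distilling text to remove treatment information while keeping confounder information. Theorem 4.4 gives conditions under which the data determine such a distillation. The multi-proxy method of Saha et al. (2026) assumes a categorical confounder.

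Three further ideas have precedents. Evans and Didelez (2015) use marginal independence constraints to undo selection generically in discrete models, which is the closest precedent for (9). Theorem 3.1 adapts covered-edge reversal (Chickering, 1995). The vote in Theorem 4.4 resembles the majority rule for invalid instruments (Kang et al., 2016).

### B.2 Covariate Disentanglement

Lemma A.2 is a measure-theoretic form of the shared-content identifiability of Yao et al. (2024). Representing one view by its prediction of another also appears in contrastive learning (Tosh et al., 2021).

Results that recover individual latent coordinates need more, such as structured cross-group dependence (Morioka and Hyvärinen, 2024), sparsity and mixing-density conditions (Benhamza et al., 2026), or sufficiently varied environments (Ng et al., 2026). Theorem 4.2 leaves the distribution inside each block unrestricted, and it characterizes the patterns for which the causal effect is determined nonetheless.
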